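# Richardson Extrapolation of Arbitrary Order for the Frank-Wolfe Algorithm on Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

On a polytope, under local strong convexity and a constraint qualification, the Frank-Wolfe algorithm with open-loop step-sizes has error $O(1/k^2)$ after $k$ iterations, either directly or after Richardson extrapolation (Bach, 2020). Oscillations along the optimal face were thought to prevent further gains, and the case of line search was left open. We show that with exact line search, extrapolation works to every order. Under the same assumptions on the problem, a feasible point computed from a single run, with no further access to the objective, has error $O(1/k^4)$. The error is $O(1/k^{2p+2})$ if the objective has $p+2$ bounded derivatives. For almost every problem, we also prove that the zig-zag is eventually periodic. This gives a complete asymptotic expansion, extrapolation of any order with fixed weights, and exponential convergence for analytic objectives. Finally, no extrapolation of the two classical open-loop algorithms can reach arbitrary order.

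## 1 Introduction

An extrapolation method combines the outputs of a convergent algorithm into a better estimate of their limit, and leaves the algorithm as it is. Richardson extrapolation does so when the error has an expansion in known powers of a small parameter. For example, if $x_k=x_*+\Delta/k+O(1/k^2)$, then $2x_k-x_{k/2}=x_*+O(1/k^2)$.

Bach (2020, Prop. 2) applied this idea to the Frank-Wolfe algorithm for minimizing a convex function $f$ on a polytope $\mathcal K\subset\mathbb R^d$:
$$
\bar x_k\in\arg\min_{y\text{ vertex of }\mathcal K} f'(x_{k-1})^\top y,\qquad x_k=(1-\rho_k)x_{k-1}+\rho_k\bar x_k. \tag{1}
$$
Under local strong convexity and a constraint qualification, he obtained $f(2x_k-x_{k/2})-f(x_*)=O(1/k^2)$ for $\rho_k=1/k$, and the same rate without extrapolation for $\rho_k=2/(k+1)$.

Non-asymptotic and affine-invariant open-loop bounds followed (Wirth, Kerdreux and Pokutta, 2023; Wirth, Peña and Pokutta, 2023). Harks (2026) proved $\|x_k-x_*\|=O(1/k)$ without the constraint qualification, and showed that no prescribed vanishing schedule gives $o(1/k)$ on all problems. Faster rates are known when the iteration is changed, for example by away steps (Guélat and Marcotte, 1986; Lacoste-Julien and Jaggi, 2015). For a zig-zagging run of (1), we know of no guarantee beyond $1/k^2$, with or without extrapolation. Bach expected higher orders to bring nothing, because the iterates oscillate parallel to the optimal face. He also reported, without proof, that line search behaves like $\rho_k=1/k$.

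In this paper we study (1) with exact line search. We consider two situations:

- For **every** problem satisfying Bach's assumptions, we extrapolate to zero step-size (Section 3). The error is $O(1/k^4)$, and $O(1/k^{2p+2})$ with $p+2$ bounded derivatives. This is our main result, Prop. 2. We also show that it has no analogue for the two open-loop rules above.
- For **almost every** problem, the selected vertices eventually repeat periodically (Section 4). Weights that depend only on $k$ then give any polynomial rate, and extrapolation of growing order converges exponentially for analytic $f$.

All results are asymptotic, with constants that depend on the problem and on the run. They assume exact line search and exact arithmetic, and we make no claim about practical performance relative to away steps.

## 2 Frank-Wolfe with Line Search

Unless stated otherwise, $\rho_k$ is the smallest minimizer on $[0,1]$ of $\rho\mapsto f((1-\rho)x_{k-1}+\rho\bar x_k)$. The starting point $x_0\in\mathcal K$ and the tie-breaking in (1) are arbitrary.

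**Assumptions.** We assume the following.

- **(A1)** On a neighborhood of $\mathcal K$, $f$ is convex and has bounded derivatives up to order three. Its Hessian $H=f''(x_*)$ at the minimizer $x_*$ on $\mathcal K$ is positive definite.
- **(A2)** The point $x_*$ is in the relative interior of the face $\mathcal K_*=\arg\min_{y\in\mathcal K}f'(x_*)^\top y$, whose vertices are $y_1,\dots,y_m$.
- **(A3)** Every subset of $\{y_1,\dots,y_m\}$ whose convex hull contains $x_*$ is *spanning*, meaning that it has the same affine hull as $\mathcal K_*$.

Bach assumes (A1), (A2), and that $\mathcal K_*$ has dimension $m-1$. The face is then a simplex, so (A3) is automatic.

We write $u_i=y_i-x_*$, $V=\operatorname{span}(u_1,\dots,u_m)$, and $\langle v,v'\rangle=v^\top Hv'$, with norm $\|\cdot\|$. We also define
$$
\lambda_k=f'(x_*)^\top(x_k-x_*),\qquad \Psi_i(w)=w+\frac{1-\langle w,u_i\rangle}{\|u_i\|^2}u_i .
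$$
For $m\geq2$, $\Psi_i$ is the projection of $V$ onto the hyperplane $\langle w,u_i\rangle=1$. A finite word on $\{1,\dots,m\}$ is called spanning if the corresponding vertices are.

**First-order behavior.** We first describe the zig-zag at its natural scale (see proof in Appendix A).

**Proposition 1.** *Assume (A1)–(A3). For large $k$, $\bar x_k=y_{i_k}$ for some $i_k\in\{1,\dots,m\}$. Either $x_k-x_*$ and $\rho_k$ tend to zero exponentially, or the run zig-zags, in the sense that the following hold for large $k$.*

*(a) We have $\lambda_k=(1-\rho_k)\lambda_{k-1}>0$, and the increments of $T_k=1/\lambda_k$ lie between two positive constants. Moreover $x_k=x_*+\lambda_k(z+w_k)$, with $z$ fixed and $w_k\in V$ bounded. In particular, $\rho_k$ and $f(x_k)-f(x_*)$ are $\Theta(1/k)$.*

*(b) We have $w_k=\Psi_{i_k}(w_{k-1})+O(1/k)$ and $\langle w_{k-1},u_{i_k}\rangle=\min_i\langle w_{k-1},u_i\rangle+O(1/k)$.*

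*(c) For some constant $N_0$, the word $(i_{k+1},\dots,i_{k+N_0})$ is spanning.*

Both fast convergence inside the face and slow convergence outside it are classical (Canon and Cullum, 1968; Wolfe, 1970; Guélat and Marcotte, 1986). The splitting into normal and tangential parts follows Bach, and Harks (2026) uses the same rescaling for open-loop steps.

For large $k$, the test $\rho_k<1/k^2$ detects the first alternative, in which case one simply returns $x_k$. We therefore only consider zig-zagging runs. For these, part (a) already recovers the rate $O(1/k^2)$. Indeed, with $j=\lfloor k/2\rfloor$,
$$
\frac{T_kx_k-T_jx_j}{T_k-T_j}=x_*+\frac{w_k-w_j}{T_k-T_j}
$$
lies in the optimal face within $O(1/k)$ of $x_*$. The weights are computable, since $T_j/T_k=\prod_{l=j+1}^k(1-\rho_l)$.

## 3 Extrapolation on the Step-Sizes

### 3.1 Arbitrary order with line search

To go further we must cancel the oscillating term $\lambda_kw_k$. Once the next few vertices are specified, $x_j$ is a smooth function of the next few step-sizes, and this function equals $x_*$ when they all vanish. We therefore use these step-sizes as a vector-valued extrapolation parameter.

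**The estimator.** Fix an order $p\geq1$. After $k$ iterations, proceed as follows.

1. Let $\mathcal A_k$ be the affine hull of the vertices $\bar x_j$, $k/2<j\leq k$. Let $N$ be the least integer such that any $N$ consecutive ones among them have affine hull $\mathcal A_k$.
2. Choose a most frequent tuple $(\bar x_{j+1},\dots,\bar x_{j+N})$ among $j\in[k/2,k-N]$, and let $J$ be the set of those $j$ at which it occurs. For $j\in J$, set $\varphi_j=(\rho_{j+1},\dots,\rho_{j+N})$.
3. Fit a polynomial $G(\varphi)=\sum_{|\alpha|\leq p}\theta_\alpha\varphi^\alpha$, with multi-indices $\alpha\in\mathbb N^N$ and coefficients $\theta_\alpha\in\mathbb R^d$, by minimizing
$$
\sum_{j\in J}\|x_j-G(\varphi_j)\|_2^2+k^{-2p-1}\sum_{\alpha\neq0}\|\theta_\alpha\|_2^2. \tag{2}
$$
4. Return the Euclidean projection $\hat x_k^{(p)}$ of $G(0)$ onto the affine space $\mathcal A_k$.

The next proposition is our main result (see proof in Appendix B).

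**Proposition 2.** *Assume (A1)–(A3), and that $f$ has bounded derivatives up to order $p+2$ near $x_*$. For every zig-zagging run, $\hat x_k^{(p)}\in\mathcal K$ for large $k$, and*
$$
\hat x_k^{(p)}=x_*+O(1/k^{p+1}),\qquad f(\hat x_k^{(p)})-f(x_*)=O(1/k^{2p+2}).
$$
*In particular, (A1)–(A3) alone give $f(\hat x_k^{(1)})-f(x_*)=O(1/k^4)$.*

Three comments are in order. (a) The point $G(0)$ is an affine combination of iterates, whose weights depend only on the step-sizes and the selected vertices. (b) The number of features in (2) stays bounded as $k$ grows. (c) Weights computed from the run by regularized least squares also appear in Anderson-type acceleration (Anderson, 1965; Scieur et al., 2016). The difficulty here is that the iteration is discontinuous, and that the points $\varphi_j$ may lie on a curve, so that the data need not determine $G$. We show that they always determine $G(0)$ to the required accuracy.

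### 3.2 A barrier for open-loop step-sizes

Open-loop runs carry too little information for such a result. The argument is a count of the kind used for sigma-delta quantization (Hein et al., 1992); see Appendix C.

**Proposition 3.** *Let $\mathcal K=[0,1]^2$, $x_0=0$, and $f(x)=\frac12\|x-(a,-1)\|_2^2$ with $a\in(0,1)$, so that (A1)–(A3) hold. Set $\nu=2$ if $\rho_k=1/k$, and $\nu=3$ if $\rho_k=2/(k+1)$. For any estimator $\hat x_k$ that is a function of the first $k$ iterates, vertices and step-sizes, the set of $a$ for which $\hat x_k-x_*=o(1/k^\nu)$ has Lebesgue measure zero.*

For almost every $a$, feasible estimators therefore cannot have function-value error $o(1/k^4)$ and $o(1/k^6)$, respectively.

## 4 Extrapolation on Periodic Zig-Zags

### 4.1 Periodicity

By Prop. 1(b), the rescaled iterates asymptotically follow the recursion
$$
i_t\in\arg\min_i\langle w_{t-1},u_i\rangle,\qquad w_t=\Psi_{i_t}(w_{t-1}). \tag{3}
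$$
This is the maximal-residual Kaczmarz method (see Haddock and Needell, 2018) for the inconsistent system $\langle w,u_i\rangle=1$, $i=1,\dots,m$. An *orbit* is a bounded solution of (3) indexed by $t\in\mathbb Z$. We call the problem *regular* if (A1)–(A3) hold and either $m=1$ or the minimizer in (3) is unique at all times on all orbits. The following is proved in Appendix D.

**Proposition 4.** *Let $\mathcal K$ be any polytope.*

*(a) On a regular problem, every zig-zagging run has an eventually periodic sequence of vertices.*

*(b) Under (A1)–(A2), the problem is regular whenever $\mathcal K_*$ is an edge.*

*(c) For every $Q\succ0$, the objective $\frac12x^\top Qx+b^\top x$ is regular for almost every $b$. If $f_0$ is convex and $C^3$ near $\mathcal K$, then $f_0(x)+\frac12x^\top Qx+b^\top x$ is regular for almost every $(Q,b)$ with $Q\succ0$.*

For (c), we show that there are few possible words, and that each comes close to a tie for few parameters. This plan comes from the theory of piecewise contractions (Nogueira et al., 2016; Gaivão and Pires, 2024). We prove both ingredients directly for (3).

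### 4.2 Fixed weights

Periodic oscillations are removed to all orders by a smooth window, as in weighted Birkhoff averaging (Das and Yorke, 2018). Fix a nonzero $C^\infty$ function $\chi\geq0$ supported in $[1/2,1]$, and define
$$
\tilde x(s)=\frac{\sum_j\chi(j/s)x_j}{\sum_j\chi(j/s)},\qquad
x_k^{(p)}=\sum_i\alpha_i\,\tilde x(k/2^i),\qquad
\sum_i\alpha_it^i=\prod_{a=1}^p\Big(\frac{2^a-t}{2^a-1}\Big)^a .
$$
For example, $x_k^{(1)}=2\tilde x(k)-\tilde x(k/2)$. These weights depend neither on the problem nor on the period. The following is proved in Appendix E.

**Proposition 5.** *Assume (A1)–(A3), that $f$ is $C^\infty$ near $x_*$, and that the run zig-zags with eventual period $q$. For every $p\geq1$, there are $q$-periodic sequences $\Delta_{a,b}(k)\in\mathbb R^d$ such that*
$$
x_k=x_*+\sum_{a=1}^p\sum_{b=0}^{a-1}\Delta_{a,b}(k)\frac{(\log k)^b}{k^a}+O\Big(\frac{(\log k)^p}{k^{p+1}}\Big). \tag{4}
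$$
*Moreover, $x_k^{(p)}=x_*+O((\log k)^p/k^{p+1})$. Its projection onto $\mathcal A_k$ is feasible for large $k$, with function-value error $O((\log k)^{2p}/k^{2p+2})$.*

*Finally, for even $k$, $f(2x_k-x_{k/2})-f(x_*)=O((\log k)/k^2)$. This order is attained by a quadratic problem in dimension two.*

For regular smooth problems, the last statement confirms Bach's observation on line search up to a logarithm, which cannot be removed.

### 4.3 Analytic objectives

For analytic $f$ the order may grow with $k$. We interpolate the iterates $x_k,x_{k-q},\dots,x_{k-pq}$ as a function of $\lambda$, and evaluate at zero:
$$
x_k^{[p]}=\sum_{s=0}^p x_{k-sq}\prod_{\substack{0\leq t\leq p\\ t\neq s}}\frac{\lambda_{k-tq}}{\lambda_{k-tq}-\lambda_{k-sq}} .
$$
The weights involve only ratios of the $\lambda_j$, which are given by the step-sizes. For large $k$, one can take for $q$ the least period of $(\bar x_j)_{k/2<j\leq k}$. The following is proved in Appendix F.

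**Proposition 6.** *In the setting of Prop. 5, assume that $f$ is real analytic near $x_*$. There are $\varepsilon,C>0$ such that, for all large $k$ and all $1\leq p\leq\varepsilon k$,*
$$
x_k^{[p]}\in\mathcal K,\qquad f(x_k^{[p]})-f(x_*)\leq C\,4^{-p}/k^2 .
$$

The choice $p=\lfloor\varepsilon k\rfloor$ gives exponential convergence. The choice $p=\lfloor k/\log k\rfloor$ is slightly slower and requires no knowledge of $\varepsilon$. By Prop. 4, this covers almost every strongly convex quadratic problem on every polytope.

## 5 Conclusion

We have shown that zig-zagging does not limit the order of extrapolation for the Frank-Wolfe algorithm with line search. Under the assumptions that previously gave $O(1/k^2)$, we obtain $O(1/k^4)$, and each additional derivative gains a factor $1/k^2$. For almost every problem, fixed weights suffice, and analytic objectives allow an exponential rate.

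Several questions remain open: (1) explicit constants, as our proofs use compactness; (2) the effect of an inexact line search; (3) the case where (A2) fails; and (4) whether the conclusions of Props. 5 and 6 have analogues for non-periodic runs.

## References

- D. G. Anderson. Iterative procedures for nonlinear integral equations. *J. ACM*, 1965.
- F. Bach. On the effectiveness of Richardson extrapolation in machine learning. arXiv:2002.02835, 2020.
- M. D. Canon and C. D. Cullum. A tight upper bound on the rate of convergence of Frank-Wolfe algorithm. *SIAM J. Control*, 1968.
- A. Carbery, M. Christ and J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.*, 1999.
- S. Das and J. A. Yorke. Super convergence of ergodic averages for quasiperiodic orbits. *Nonlinearity*, 2018.
- J. P. Gaivão and B. Pires. Multi-dimensional piecewise contractions are asymptotically periodic. arXiv:2405.08444, 2024.
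- J. Guélat and P. Marcotte. Some comments on Wolfe's 'away step'. *Math. Programming*, 1986.
- J. Haddock and D. Needell. On Motzkin's method for inconsistent linear systems. arXiv:1802.03126, 2018.
- T. Harks. Last-iterate convergence of Frank-Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127, 2026.
- S. Hein, K. Ibraham and A. Zakhor. New properties of sigma-delta modulators with DC inputs. *IEEE Trans. Commun.*, 1992.
- M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
- S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. *NIPS*, 2015.
- A. Nogueira, B. Pires and R. A. Rosales. Topological dynamics of piecewise λ-affine maps. arXiv:1605.03470, 2016.
- D. Scieur, A. d'Aspremont and F. Bach. Regularized nonlinear acceleration. *NIPS*, 2016.
- P. Walters. *An Introduction to Ergodic Theory*. Springer, 1982.
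- E. Wirth, T. Kerdreux and S. Pokutta. Acceleration of Frank-Wolfe algorithms with open-loop step-sizes. *AISTATS*, 2023.
- E. Wirth, J. Peña and S. Pokutta. Accelerated affine-invariant convergence rates of the Frank-Wolfe algorithm with open-loop step-sizes. arXiv:2310.04096, 2023.
- P. Wolfe. Convergence theory in nonlinear programming. In *Integer and Nonlinear Programming*, North-Holland, 1970.

## A Preliminaries and proof of Prop. 1

We write $\xi_k=x_k-x_*$ and $\lambda(\xi)=f'(x_*)^\top\xi$. The form $\lambda$ vanishes on $V$, and $\lambda_k\geq0$, with equality exactly when $x_k\in\mathcal K_*$. The positive constants $c,C$ may change between occurrences, and statements about iterates are for large $k$.

A map is $C^{p,1}$ if its derivative of order $p$ is Lipschitz. For $p\geq1$, this class is locally preserved by composition and by the inverse and implicit function theorems.

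**One step as a smooth map.** Line search gives $f(x_k)-f(x_*)=O(1/k)$ for smooth convex $f$ (Jaggi, 2013, Theorem 1), so $x_k\to x_*$. Vertices $y\notin\mathcal K_*$ have $\lambda(y-x_*)>0$, and are therefore eventually never selected. If $m=1$, line search then reaches $y_1=x_*$ and stays there.

Assume $m\geq2$. All $u_i$ are nonzero, so $x_k-x_{k-1}\to0$ implies $\rho_k\to0$. The derivative along the search segment is
$$
f'(x_*+\xi+\rho(u_i-\xi))^\top(u_i-\xi)=\rho\|u_i\|^2+\langle\xi,u_i\rangle-\lambda(\xi)+O(\|\xi\|^2+\rho^2).
$$
By the implicit function theorem, its zeros near the origin are given by
$$
\rho=r_i(\xi)=\frac{\lambda(\xi)-\langle\xi,u_i\rangle}{\|u_i\|^2}+O(\|\xi\|^2). \tag{5}
$$
The function $r_i$ is $C^{p,1}$ when $f$ has $p+2$ bounded derivatives. For the selected vertex, the derivative is nonpositive at $\rho=0$, and $\rho_k<1$, so the derivative vanishes at $\rho_k$. Hence
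$$
\rho_k=r_{i_k}(\xi_{k-1}),\qquad \xi_k=\Phi_{i_k}(\xi_{k-1}),\qquad \Phi_i(\xi)=\xi+r_i(\xi)(u_i-\xi).
$$

**Size of the iterates.** Each step multiplies both $\lambda_{k-1}$ and the component of $\xi_{k-1}$ orthogonal to $V$ by $1-\rho_k>0$. Thus $\xi_k=\lambda_kz+v_k$, with $v_k\in V$ and a fixed $z$ orthogonal to $V$. Either $\lambda_k=0$ for all large $k$, or $\lambda_k>0$ for all large $k$ and $\lambda(z)=1$.

By (A2), there is $\sigma>0$ such that $\min_i\langle v,u_i\rangle\leq-\sigma\|v\|$ for all $v\in V$. Since $f'(x_{k-1})^\top u_i=\langle v_{k-1},u_i\rangle+O(\|\xi_{k-1}\|^2)$, we have
$$
\langle v_{k-1},u_{i_k}\rangle=\min_i\langle v_{k-1},u_i\rangle+O(\|\xi_{k-1}\|^2). \tag{6}
$$
Substituting (5) in $v_k=(1-\rho_k)v_{k-1}+\rho_ku_{i_k}$ gives
$$
\|v_k\|^2=\|v_{k-1}\|^2+\frac{\lambda_{k-1}^2-\langle v_{k-1},u_{i_k}\rangle^2}{\|u_{i_k}\|^2}+O(\|\xi_{k-1}\|^3)\leq(1-c)\|v_{k-1}\|^2+C\lambda_{k-1}^2. \tag{7}
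$$
If $\lambda_k=0$, this gives exponential decay of $\xi_k$, and of $\rho_k$ by (5).

Otherwise, set $w_k=v_k/\lambda_k$. Since $\lambda_k/\lambda_{k-1}\to1$, (7) shows that $w_k$ is bounded. Dividing the update by $\lambda_k$ gives
$$
w_k-w_{k-1}=(T_k-T_{k-1})u_{i_k},\qquad
T_k-T_{k-1}=\frac{\rho_k}{\lambda_k}=\frac{1-\langle w_{k-1},u_{i_k}\rangle}{\|u_{i_k}\|^2}+O(\lambda_k). \tag{8}
$$
By (6), $\langle w_{k-1},u_{i_k}\rangle\leq C\lambda_k$, so $c\leq T_k-T_{k-1}\leq C$. Together with $f(x_k)-f(x_*)=\lambda_k+O(\lambda_k^2)$, this proves (a). Part (b) follows from (6) and (8).

**Spanning words.** Sum (8) over $N$ consecutive steps and divide by the total increment of $T$. This shows that a convex combination of the $N$ selected vertices is within $C/N$ of $x_*$. By (A3), the finitely many convex hulls of non-spanning sets are at positive distance from $x_*$. This proves (c). ∎

For a zig-zagging run, let $E=\mathbb Rz\oplus V$, which is locally invariant under every $\Phi_i$. For a word $\beta$ of length $n$, let $\Phi_\beta=\Phi_{\beta_n}\circ\dots\circ\Phi_{\beta_1}$, and let $\varphi_\beta(\xi)\in\mathbb R^n$ list the $n$ step-sizes used in this composition. Both maps are defined near $0\in E$, whether or not the algorithm would follow $\beta$, and both vanish at $0$.

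**Lemma 1.** *Let $\beta$ be spanning.*

*(a) There are linear coordinates $(\lambda,\eta)\in\mathbb R\times V$ on $E$, with $\lambda=\lambda(\xi)$, in which $\Phi_\beta'(0)(\lambda,\eta)=(\lambda,M\eta)$ and $\|M\|<1$.*

*(b) The differential $\varphi_\beta'(0)$ is injective.*

*Proof.* By (5), $\Phi_i'(0)$ preserves $\lambda$ and acts on $V$ as the orthogonal projection onto $u_i^\perp$. Let $M$ be the product of these projections along $\beta$. If $\|Mv\|=\|v\|$, each projection fixes $v$, and so $v=0$ because the $u_i$ in $\beta$ span $V$. Hence $\|M\|<1$, and $\Phi'_\beta(0)$ has a fixed point $z_\beta\in z+V$. Writing $\xi=\lambda z_\beta+\eta$ gives (a).

If $\varphi_\beta'(0)\xi=0$, then by induction every linearized step has size zero and fixes $\xi$. Thus $\langle\xi,u_i\rangle=\lambda(\xi)$ for all letters $i$ of $\beta$. Zero is an affine combination of these $u_i$, so $\lambda(\xi)=0$. Then $\xi$ belongs to $V$ and is orthogonal to $V$, which gives (b). ∎

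## B Proof of Prop. 2 (arbitrary order)

Let $\mathcal P$ be the space of real polynomials of degree at most $p$ on $E$. The main step is that a polynomial which is small on a positive fraction of the iterates is equally small at their limit.

**Lemma 2.** *Let $(P_k)$ be a bounded sequence in $\mathcal P$, and let $J_k\subset[k/2,k]$ be sets of integers with $\liminf|J_k|/k>0$. If $\max_{j\in J_k}|P_k(\xi_j)|=O(k^{-p-1})$, then $P_k(0)=O(k^{-p-1})$.*

*Proof.* Suppose not, and restrict to infinitely many $k$ along which $k^{p+1}|P_k(0)|\to\infty$.

*A maximal space of operators.* A *sample* consists of infinitely many of these $k$, together with sets $J_k'\subset J_k$ such that $\inf|J_k'|/k>0$. To a sample, associate the vector space
$$
\mathcal I=\Big\{B:\mathcal P\to\mathcal P\text{ linear}\ :\ \max_{j\in J_k'}|(BP_k)(\xi_j)|=O(k^{-p-1})\Big\},
$$
where $B$ does not depend on $k$. This space contains the identity, has dimension at most $(\dim\mathcal P)^2$, and can only grow when we pass to a sub-sample. Fix a sample for which its dimension is maximal. All its sub-samples then have the same space $\mathcal I$.

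*Invariance.* Write $J_k'=\{j_1<\dots<j_n\}$, with $n\geq\delta k$. The $n-N_0$ differences $j_{s+N_0}-j_s$ are at least $N_0$, and their sum is at most $N_0k$. For large $k$, at least half of them are therefore at most $4N_0/\delta$. There are finitely many words of such lengths, and those followed by the run are spanning by Prop. 1(c). By the pigeonhole principle, there are a fixed spanning word $\beta$ and a sub-sample $(J_k'')$ such that
$$
j+|\beta|\in J_k'\quad\text{and}\quad\xi_{j+|\beta|}=\Phi_\beta(\xi_j)\qquad\text{for all }j\in J_k''.
$$
Let $AP$ be the Taylor polynomial of degree $p$ of $P\circ\Phi_\beta$ at $0$. This defines a linear map $A$ on $\mathcal P$, the truncated Carleman linearization of $\Phi_\beta$. For $B\in\mathcal I$ and $j\in J_k''$, since $BP_k$ is bounded and $\xi_j=O(1/k)$,
$$
(ABP_k)(\xi_j)=(BP_k)(\xi_{j+|\beta|})+O(k^{-p-1})=O(k^{-p-1}).
$$
By maximality, $AB\in\mathcal I$. Hence $\mathcal I$ contains every real polynomial in $A$. In particular, it contains the spectral projection $\Pi$ onto the generalized eigenspace of $A$ for the eigenvalue $1$.

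*Reduction to one variable.* Use the coordinates of Lemma 1(a). Let $\mathcal P_a\subset\mathcal P$ consist of the polynomials with no term of degree less than $a$. The map $A$ preserves $\mathcal P_a$, and induces $P\mapsto P(\lambda,M\eta)$ on $\mathcal P_a/\mathcal P_{a+1}$. This induced map fixes $\lambda^a$, and its powers tend to zero on the span of the other monomials. Thus $\Pi$ induces the projection onto $\mathbb R\lambda^a$ along that span.

It follows that $(\Pi P)(0)=P(0)$, that $\Pi$ has rank $p+1$, and that its range has the basis
$$
e_a=\Pi(\lambda^a)\in\lambda^a+\mathcal P_{a+1},\qquad a=0,\dots,p.
$$
Write $\Pi P_k=\sum_a\gamma_{k,a}k^ae_a$, so that $\gamma_{k,0}=P_k(0)$. Since $\Pi\in\mathcal I$, uniformly in $j\in J_k'$,
$$
\sum_{a=0}^p\gamma_{k,a}\big[(k\lambda_j)^a+O(1/k)\big]=O(k^{-p-1}). \tag{9}
$$
Choose $p+1$ elements of $J_k'$ at mutual distances at least $ck$. By Prop. 1(a), the corresponding numbers $k\lambda_j$ are bounded, and their differences $k|T_j-T_{j'}|/(T_jT_{j'})$ are bounded away from zero. The matrix of these $p+1$ equations (9) is thus an $O(1/k)$ perturbation of a Vandermonde matrix with bounded inverse. Hence $\gamma_{k,0}=O(k^{-p-1})$, a contradiction. ∎

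**Analysis of the estimator.** By Prop. 1(c), for large $k$ we have $\mathcal A_k=x_*+V$, $N\leq N_0$, and $|J|\geq k/(3m^{N_0})$. The selected word $\beta$ is spanning and ranges over a finite set, so the constants below are uniform in $k$. For $j\in J$ we have $\varphi_j=\varphi_\beta(\xi_j)$.

By Lemma 1(b), there is a linear map $L:\mathbb R^N\to E$ such that $L\varphi_\beta'(0)$ is the identity. Near the origin, $(L\circ\varphi_\beta)^{-1}\circ L$ is a $C^{p,1}$ left inverse of $\varphi_\beta$. Its Taylor polynomial $G_\beta$ of degree $p$ satisfies
$$
x_j=x_*+G_\beta(\varphi_j)+O(k^{-p-1})\qquad\text{for } j\in J.
$$
The objective (2) is therefore $O(k^{-2p-1})$ at $x_*+G_\beta$, and hence also at its minimizer $G$. Consequently the nonconstant coefficients of $G$ are bounded. By Markov's inequality, $G(\varphi_j)-x_j=O(k^{-p-1})$ on at least half of $J$, which also bounds $G(0)$.

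Fix a coordinate of $\mathbb R^d$, and let $P_k$ be the Taylor polynomial of degree $p$ of that coordinate of
$$
\xi\mapsto G(\varphi_\beta(\xi))-x_*-\xi .
$$
The sequence $(P_k)$ is bounded, and the Taylor remainders are uniformly $O(\|\xi\|^{p+1})$. Hence $P_k(\xi_j)=O(k^{-p-1})$ on at least half of $J$. Lemma 2, applied to each coordinate, gives $G(0)=x_*+O(k^{-p-1})$.

Projecting onto $x_*+V$ preserves this bound. By (A2), the projection is feasible for large $k$. Since $\lambda$ vanishes on $V$, its function-value error is $O(\|\hat x_k^{(p)}-x_*\|^2)$. ∎

## C Proof of Prop. 3 (open-loop step-sizes)

Here $x_*=(a,0)$, and all iterates have the form $x_j=(b_j,0)$. For irrational $a$, the next vertex is $(1,0)$ if $b_j<a$, and $(0,0)$ otherwise. By induction, $jb_j$ is an integer for the first rule, and $j(j+1)b_j/2$ is an integer for the second.

The first $k$ steps are thus determined by the position of $a$ relative to $O(k^\nu)$ fixed rational numbers. So $\hat x_k$ takes $O(k^\nu)$ values as $a$ ranges over the irrationals, and the set of $a$ with $\|\hat x_k-x_*\|_2\leq\varepsilon k^{-\nu}$ has measure at most $C\varepsilon$. By Fatou's lemma, the set of $a$ for which this holds for all large $k$ also has measure at most $C\varepsilon$. Letting $\varepsilon\to0$ concludes the proof. ∎

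## D Proof of Prop. 4 (periodicity)

Fix a face $F$ of positive dimension with vertices $y_1,\dots,y_m$, translated so that its affine hull is $V$. We treat the position $a$ of the minimizer as a parameter. Thus $u_i=y_i-a$ and $\Psi_i=\Psi_i^a$, while the rule in (3) minimizes $\langle w_{t-1},y_i\rangle$.

Let $\Omega$ be the set of relative interior points of $F$ satisfying (A3). It is open in $V$ and has full measure in $F$. For $a\in\Omega$, call $(a,H)$ *tied* if the minimizer in (3) fails to be unique somewhere on some orbit.

### D.1 Orbits and their words

**Uniform bounds.** Let $(a,H)$ range over a compact subset of $\Omega\times\{H\succ0\}$. The computation (7), with $\lambda=1$ and no remainder, gives $\|w_t\|^2\leq(1-c)\|w_{t-1}\|^2+C$ with uniform constants. Hence all orbits satisfy $\|w_t\|^2\leq C/c$. Also $w_t-w_{t-1}=\tau_tu_{i_t}$ with $\tau_t\geq c$. As in Appendix A, there is therefore a common $N$ such that all blocks of $N$ letters are spanning.

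By diagonal extraction, orbits for converging parameters have a subsequence converging pointwise to an orbit for the limit parameter. In particular, the tied pairs form a relatively closed set.

Now fix $H$, a compact ball $B_0\subset\Omega$, and its $N$. Let $\mathcal W$ be the compact set of two-sided words whose blocks of length $N$ are spanning, and let $S$ be the shift, $(S\omega)_t=\omega_{t+1}$. For $a\in B_0$, the words of orbits form a closed shift-invariant set $X_a\subset\mathcal W$.

**The past determines the state.** Let $U=V\setminus\{y_1,\dots,y_m\}$. For any $a\in U$, even outside $F$, the vectors $y_i-a$ of a spanning block span $V$. As in Lemma 1, the composition of the $\Psi_i^a$ along that block is a strict contraction. There are finitely many blocks of length $N$, and their maps are rational in $a$. They therefore remain uniform contractions on a complex neighborhood of each $a\in U$. On such a neighborhood, the limit
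$$
W(\omega,a)=\lim_{n\to\infty}\Psi^a_{\omega_0}\circ\Psi^a_{\omega_{-1}}\circ\dots\circ\Psi^a_{\omega_{-n}}(0)
$$
is holomorphic in $a$ and bounded uniformly in $\omega\in\mathcal W$. Moreover, for some $\theta\in(0,1)$,
$$
\|W(\omega,a)-W(\omega',a)\|\leq C\theta^n\quad\text{if }\omega_t=\omega'_t\text{ for }-n<t\leq0. \tag{10}
$$
By contraction, every forward solution of $w_t=\Psi^a_{\omega_t}(w_{t-1})$ satisfies $w_t-W(S^t\omega,a)\to0$, and every bounded two-sided solution equals $W(S^t\omega,a)$.

**Proof of (a).** Let $a=x_*\in B_0$. For some $n$, each block of length $n$ in $X_a$ has only one possible next letter. Otherwise, compactness gives two words of $X_a$ that agree for $t\leq0$ and differ at $t=1$. They have the same state $w_0$, which contradicts regularity.

By Prop. 1(a,b), the shifts of the actual sequence $(w_k,i_k)$ have pointwise limit points as $k\to\infty$, and all of these are orbits. Hence every block of length $n+1$ that occurs infinitely often in the run occurs in $X_a$. Eventually, the last $n$ letters of the run determine the next one, so the run is eventually periodic. ∎

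**Proof of (b).** On an edge, a tie requires $w_t=0$. This is impossible because $\langle w_t,u_{i_t}\rangle=1$. ∎

### D.2 Tied parameters have measure zero

We show that, for fixed $H$, the tied $a\in B_0$ form a null set. By (b) we may assume $\dim V\geq2$, so that $U$ is connected. For $\omega\in\mathcal W$ and $i\neq j$, define
$$
D_{\omega ij}(a)=\langle W(\omega,a),y_i-y_j\rangle .
$$

**Non-degeneracy.** Given $l$ and $i\neq j$, choose $\tau>0$ such that $a'=y_l-\tau(y_i-y_j)\in U$. If $\omega_0=l$, the last projection gives $\langle W(\omega,a'),y_l-a'\rangle=1$, that is, $D_{\omega ij}(a')=1/\tau$. Cauchy's estimates make the functions $D_{\omega ij}$ equicontinuous near $a'$. There is thus a nonempty open set $O_{lij}\subset U$ such that
$$
D_{\omega ij}\geq1/(2\tau)\ \text{ on }O_{lij},\quad\text{for all }\omega\in\mathcal W\text{ with }\omega_0=l. \tag{11}
$$

**Finitely many ties.** For each finite word $\beta$ and $i\neq j$, consider the affine equation $\langle\Psi^a_\beta(w),y_i-y_j\rangle=0$ in $w\in V$, where $\Psi_\beta^a$ is the composition along $\beta$. Collect the coefficients, including the constant terms, in a matrix with countably many rows. Its entries are rational in $a$, without poles in $U$.

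Call $a\in U$ *typical* if every minor that vanishes at $a$ vanishes identically. Almost every $a$ is typical, and every submatrix has the same rank at all typical points. A family of affine equations is solvable exactly when its matrices with and without the constant column have equal rank. Hence a family of our equations that is solvable at one typical point is solvable at all of them.

Let $a\in B_0$ be typical, and let $Z$ be the closed set of $\omega\in X_a$ such that some $D_{\omega ij}(a)$ vanishes. We claim that, for every $\omega\in X_a$, we have $S^t\omega\in Z$ for only finitely many $t\geq1$. Otherwise, there are fixed $l,i,j$ and infinitely many $t$ such that $\omega_t=l$ and
$$
\langle\Psi^a_{\omega_t}\circ\dots\circ\Psi^a_{\omega_1}(w),y_i-y_j\rangle=0,\qquad\text{with }w=W(\omega,a).
$$
These equations then also have a common solution at a typical point $a''\in O_{lij}$. The forward solution starting there is asymptotic to $W(S^t\omega,a'')$, which contradicts (11).

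**Few words.** For a closed shift-invariant set of words, the exponential growth rate of the number of blocks equals the supremum, over invariant probability measures, of the conditional entropy of $\omega_1$ given $(\omega_t)_{t\leq0}$. This is the variational principle (Walters, 1982, Chapters 4, 7 and 8).

By the claim and Poincaré recurrence, $Z$ is null for every invariant probability measure on $X_a$. Outside $Z$, the letter $\omega_1$ is the unique minimizer of $\langle W(\omega,a),y_i\rangle$, which is a function of the past. All these conditional entropies therefore vanish. Thus, for typical $a$, the set $X_a$ has at most $e^{o(n)}$ blocks of length $n$.

**Few parameters per word.** Fix a typical $a_0$ in the interior of $B_0$. By (11) and analyticity on the connected set $U$, each $D=D_{\omega ij}$ has a nonzero directional derivative $\partial_e^nD(a_0)$ of some order $n\geq0$. By (10), these functions form a compact family for uniform convergence on a complex neighborhood of $a_0$. Hence there are a ball $B\subset B_0$ around $a_0$ and finitely many pairs $(e,n)$ such that each $D$ satisfies $|\partial_e^nD|\geq c$ on $B$ for one of them. We take $B$ small enough for (10) to hold on it.

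If $n\geq1$ and $|h^{(n)}|\geq c$ on an interval, the subset where $|h|\leq\varepsilon$ has length at most $C_n(\varepsilon/c)^{1/n}$ (see Carbery et al., 1999). Apply this on lines parallel to $e$; when $n=0$, the subset is empty for small $\varepsilon$. We obtain $\gamma>0$ such that, for all $\omega,i,j$ and all small $\varepsilon$,
$$
\operatorname{vol}\{a\in B:|D_{\omega ij}(a)|\leq\varepsilon\}\leq C\varepsilon^\gamma. \tag{12}
$$

**Combining the two bounds.** Choose $\delta>0$ with $e^\delta\theta^\gamma<1$. Then choose $n_0$ such that $X_{a_0}$ has at most $e^{\delta n_0}$ blocks of length $n_0$. Since limits of orbits are orbits, there is a ball $B'\subset B$ around $a_0$ such that, for $a\in B'$, all blocks of length $n_0$ of $X_a$ occur in $X_{a_0}$. For $n$ a multiple of $n_0$, the sets $X_a$ with $a\in B'$ therefore have at most $e^{\delta n}$ blocks of length $n$ altogether.

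For each such block, choose a word of $\mathcal W$ that displays it at times $-n<t\leq0$. If $a\in B'$ is tied, shift an orbit so that the tie occurs at $w_0$. By (10), $|D_{\omega ij}(a)|\leq C\theta^n$ for one of the chosen words and some $i\neq j$. By (12), the tied points of $B'$ have measure at most $Cm^2e^{\delta n}\theta^{\gamma n}$, which tends to zero.

Countably many such balls cover the typical interior points of $B_0$, and countably many balls $B_0$ cover $\Omega$. So, for every $H$, the tied points form a null subset of $F$.

### D.3 Proof of (c)

Let $F$ be a face with direction space $V$. Let $\mathcal C_F$ be the cone of $g$ such that $F\subset\arg\min_{y\in\mathcal K}g^\top y$. It is a polyhedral cone in the Euclidean orthogonal complement $V^\perp$. For $g$ in its interior, the set of minimizers is exactly $F$.

If the minimizer $x$ lies in the relative interior of $F$, then $b=g-f_0'(x)-Qx$ with $g\in\mathcal C_F$. The problem is regular unless $g$ is on the boundary of $\mathcal C_F$, or $x\notin\Omega$, or $(x,f_0''(x)+Q)$ is tied. Only the first case can occur when $F$ is a vertex.

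By D.2 and Fubini's theorem, the tied pairs $(x,H)$ form a null set. This remains true after translating $H$ by $-f_0''(x)$. The exceptional triples $(x,g,Q)$ therefore form a null set. The map $(x,g,Q)\mapsto(b,Q)$ is locally Lipschitz between spaces of equal dimension, so their image is null. We conclude by taking the union over the finitely many faces. For $f_0=0$ and fixed $Q$, the same argument applies to $(x,g)\mapsto b$, with $H=Q$. ∎

## E Proof of Prop. 5 (fixed weights)

Restrict $k$ to one residue class modulo $q$. Then $\xi_{k+q}=\Phi(\xi_k)$, where $\Phi=\Phi_\beta$ is $C^\infty$, and the period word $\beta$ is spanning by Prop. 1(c). Write $\Phi=(\Phi^\lambda,\Phi^\eta)$ and $\xi_k=(\lambda_k,\eta_k)$ in the coordinates of Lemma 1, and set $n=p+2$. We use two classical constructions: a formal center manifold and a Fatou coordinate.

**Reduction to one variable.** There is a polynomial $h(\lambda)=\sum_{a=2}^nh_a\lambda^a$ such that
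$$
\Phi^\eta(\lambda,h(\lambda))-h(\Phi^\lambda(\lambda,h(\lambda)))=O(\lambda^{n+1}).
$$
Indeed, the coefficient of $\lambda^a$ is $(M-I)h_a$ plus a function of $h_2,\dots,h_{a-1}$, and $M-I$ is invertible. The deviation $e_k=\eta_k-h(\lambda_k)$ satisfies
$$
\|e_{k+q}\|\leq(\|M\|+O(1/k))\|e_k\|+O(k^{-n-1}),
$$
so $e_k=O(k^{-n-1})$. Taking reciprocals in $\lambda_{k+q}=\Phi^\lambda(\lambda_k,h(\lambda_k))+O(k^{-n-1})$ gives
$$
T_{k+q}=T_k+q\kappa+\sum_{a=1}^{n-2}b_aT_k^{-a}+O(k^{1-n})
$$
for some constants $\kappa$ and $b_a$. By Prop. 1(a), $\kappa=\lim T_k/k$ is positive and is the same for all residue classes.

**Expansion.** Let $\Gamma(T)=T+d_0\log T+\sum_{a=1}^{n-3}d_aT^{-a}$. Over one period, the increments of $\log T$ and $T^{-a}$ have leading terms $q\kappa T^{-1}$ and $-aq\kappa T^{-a-1}$. We can thus choose $d_0,d_1,\dots$ successively so that $\Gamma(T_{k+q})-\Gamma(T_k)=q\kappa+O(k^{1-n})$. Summing gives $\Gamma(T_k)=\kappa k+c_0+O(k^{2-n})$ for some real $c_0$. With $\tau=T_k/k$, this reads
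$$
\tau+d_0\frac{\log k}{k}+\frac{d_0\log\tau-c_0}{k}+\sum_{a=1}^{n-3}\frac{d_a}{k^{a+1}\tau^{a}}=\kappa+O(k^{1-n}).
$$
The implicit function theorem gives a function $\zeta$, analytic near $(0,0)$ with $\zeta(0,0)=1/\kappa$, such that
$$
\lambda_k=\frac1k\,\zeta\Big(\frac1k,\frac{\log k}{k}\Big)+O(k^{-n}). \tag{13}
$$
Substituting in $\xi_k=(\lambda_k,h(\lambda_k))+O(k^{-n-1})$ proves (4).

**Cancellation.** For a smooth compactly supported function $g$ and any residue $l$, Poisson summation gives, for every $r$,
$$
\frac qs\sum_{j\equiv l\ (\mathrm{mod}\ q)}g(j/s)=\int g+O(s^{-r}).
$$
Apply this to the functions $\chi(t)t^{-a}(\log t)^b$, using $\log j=\log s+\log(j/s)$ in (4). We obtain
$$
\tilde x(s)=x_*+\sum_{a=1}^ps^{-a}R_a(\log s)+O\big(s^{-p-1}(\log s)^p\big),
$$
where $R_a$ is a polynomial of degree less than $a$.

Let $\mathsf D$ be the operator that replaces $s$ by $s/2$. The operator $2^a-\mathsf D$ maps $s^{-a}R(\log s)$ to $2^as^{-a}[R(\log s)-R(\log s-\log2)]$, which lowers the degree. Thus $\sum_i\alpha_i\mathsf D^i$ annihilates all $p$ terms and preserves $x_*$. This proves the bound on $x_k^{(p)}$. Its projection is handled as in Appendix B.

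**The two-point rule.** By (13),
$$
f(2x_k-x_{k/2})-f(x_*)=2\lambda_k-\lambda_{k/2}+O(k^{-2})=O((\log k)/k^2).
$$
For sharpness, take $\mathcal K=[-1,1]\times[0,1]$, $f(s,t)=\frac12(s^2+t^2)+t$, and $x_0=(1,1/2)$, so that $x_*=0$. From $(s,t)$, the algorithm selects $(\epsilon,0)$ with $\epsilon=\pm1$ and $\epsilon s\leq0$. The derivative at $\rho=1$ is $1-\epsilon s-t>0$, so a full step is never taken and the run zig-zags.

Write $x_k=\lambda_k(w_k,1)$. The line-search condition $f'(x_k)^\top(\bar x_k-x_k)=0$ becomes $\epsilon_kw_k=1+\lambda_k(1+w_k^2)$. The signs $\epsilon_k$ therefore alternate, and $|w_k|=1+2\lambda_k+O(k^{-2})$. By (8),
$$
T_k-T_{k-1}=|w_k|+|w_{k-1}|=2+4/T_k+O(k^{-2}).
$$
Hence $T_k=2k+2\log k+O(1)$, and $2\lambda_k-\lambda_{k/2}=(\log k)/k^2+O(k^{-2})$. ∎

## F Proof of Prop. 6 (analytic objectives)

Keep the period map $\Phi$ for the residue class of $k$; there are only $q$ classes, so constants can be taken uniform. It now extends holomorphically near $0$. Use the norm $|\xi|=\max(|\lambda|,\|\eta\|)$, and set $R=K/k$, with $K$ so large that $|\xi_j|\leq R/8$ for all $j\geq k/4$. On the complex ball of radius $2R$, the map $\Phi-\Phi'(0)$ is bounded by $CR^2$ and is $CR$-Lipschitz. Let $n=\lfloor c_1k\rfloor$, with $c_1>0$ so small that $nCR^2\leq R/4$ and $nq\leq k/4$.

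**A holomorphic curve.** For complex $|\mu|\leq R$, the first $n$ iterates of $(\mu,0)$ under $\Phi$ stay in the ball of radius $5R/4$. The first coordinate $\ell(\mu)$ of the $n$-th iterate $\Phi^{\circ n}(\mu,0)$ satisfies $|\ell(\mu)-\mu|\leq R/4$. By Rouché's theorem, for $|\lambda|<3R/4$, the equation $\ell(\mu)=\lambda$ has exactly one root $\mu(\lambda)$ in $|\mu|<R$, counted with multiplicity. Hence
$$
Y(\lambda)=\Phi^{\circ n}(\mu(\lambda),0)
$$
is holomorphic on $|\lambda|<3R/4$, is bounded by $2R$, and satisfies $Y(0)=0$.

**The iterates are close to this curve.** Let $j\in[k/2,k]$ with $j\equiv k\pmod q$. Compare the $n$-step trajectories starting from $\xi_{j-nq}$ and $(\mu(\lambda_j),0)$, and denote their difference by $(\delta\lambda,\delta\eta)$.

If $|\delta\lambda|>\|\delta\eta\|$ at some step, the same holds at the next step, because $1-CR>\|M\|+CR$. But $\delta\lambda=0$ at the last step. Thus $|\delta\lambda|\leq\|\delta\eta\|$ throughout, and each step multiplies $\|\delta\eta\|$ by at most $\|M\|+CR\leq\theta$, for a fixed $\theta\in(0,1)$. Therefore
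$$
|\xi_j-Y(\lambda_j)|\leq R\theta^n. \tag{14}
$$

**Interpolation.** Assume $pq\leq k/2$. Let $\mathcal L$ be the polynomial interpolating $Y$ at the $p+1$ nodes $\lambda_{k-sq}\in(0,R/8]$. Hermite's formula gives
$$
|Y(0)-\mathcal L(0)|=\bigg|\frac1{2\pi i}\oint_{|\zeta|=R/2}\frac{Y(\zeta)}{\zeta}\prod_{s=0}^p\frac{-\lambda_{k-sq}}{\zeta-\lambda_{k-sq}}\,d\zeta\bigg|\leq2R\,3^{-p-1}.
$$
By Prop. 1(a), the absolute values of the weights in $x_k^{[p]}$ sum to
$$
\sum_{s=0}^p\prod_{t\neq s}\frac{T_{k-sq}}{|T_{k-sq}-T_{k-tq}|}\leq\sum_{s=0}^p\frac{(Ck)^p}{s!\,(p-s)!}\leq\Big(\frac{C'k}{p}\Big)^p .
$$
Choose $\varepsilon\leq1/(2q)$ so small that, for large $k$ and all $1\leq p\leq\varepsilon k$,
$$
(2C'k/p)^p\leq(2C'/\varepsilon)^{\varepsilon k}\leq\theta^{-n}.
$$
This is possible because $\varepsilon\log(2C'/\varepsilon)\to0$ as $\varepsilon\to0$. Combining the last three displays with (14) gives $|x_k^{[p]}-x_*|\leq2R\,2^{-p}$.

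Since $p\geq1$, interpolation reproduces the function $\lambda\mapsto\lambda$, so $\lambda(x_k^{[p]}-x_*)=0$. Thus $x_k^{[p]}\in x_*+V$. Feasibility and the function-value bound follow as in Appendix B. ∎
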